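# Measurable Domination of Nonmeasurable Policies in Dynamic Programming with Countably Many Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maitra and Sudderth showed that in negative dynamic programming on Borel spaces, nonmeasurable policies evaluated by lower integrals do not raise the supremum of the expected total return. We obtain a comparison for each individual policy. Given a policy evaluated by lower integrals, an initial state, and countably many upper analytic payoffs of the infinite history, there is one measurable policy which does at least as well for all these payoffs, with no loss. For countably many nonpositive upper analytic daily returns, the attainable reward vectors are found by transfinite iteration of an operator on sets. Whether one measurable policy can always serve for all upper analytic payoffs at once is independent of ZFC.

AMS subject classification: Primary 90C39, 90C40; Secondary 03E15, 03E35, 28A05.

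Key words and phrases: negative dynamic programming, nonmeasurable policies, multiple criteria, analytic sets, random reals.

## 1. Introduction

This article strengthens the theorem of Maitra and Sudderth [11] on the negative dynamic programming model of Strauch [16]. They obtained the optimal reward function by transfinite iteration and deduced that measurable policies come arbitrarily close to the best that nonmeasurable ones can do. This compares two suprema for one criterion. It does not say whether an optimal policy can be replaced by a measurable optimal one, or whether constraints met by some policy can be met by a measurable one. Passing to a limit will not settle these questions. A player who names an integer $n$, and then loses a unit on each day after the $n$th, can avoid loss for any finite number of days, but not forever. We shall show that every policy is matched exactly, from a given initial state and for countably many payoffs at once, by a measurable policy. The method is to adjoin a vector of promised payoffs to the state, and then to turn a nonmeasurable way of keeping the promises surely into a measurable way of keeping them almost surely.

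The model is that of [11]. States lie in a nonempty Borel subset $S$ of a Polish space, and actions lie in a Polish space $X$. The feasible pairs form an analytic set $A\subseteq S\times X$ with nonempty sections $A(s)$. The next state is drawn from a Borel transition function $q(\cdot|s,a)$, which we extend in a Borel way from $A$ to $S\times X$.

A *history* is an element $h=(s_1,a_1,s_2,\dots)$ of $H=A^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. A *position* is a nonempty finite initial segment of a history. We write $h|n$ for the first $n$ entries of a sequence $h$, and $px$ for the sequence $p$ followed by $x$. Functions defined on histories, on positions or on $A\times S$ are given the value $-\infty$ off their domains.

A *policy* $\pi$ assigns to each position $p=(s_1,a_1,\dots,s_n)$ a probability measure $\pi_n(p)$ on $X$ carried by $A(s_n)$. It is *nonrandomized* if these measures are point masses. It is *measurable* if every $\pi_n$ is analytically measurable, and *randomized Markov* if in addition $\pi_n(p)$ depends only on $s_n$. A measurable, or just universally measurable, policy and an initial state $s$ induce a probability measure $e_\pi(\cdot|s)$ on $H$. For any policy, let $\gamma_p$ be the law of the entry following the position $p$. Thus $\gamma_p=\pi_n(p)$ if $p$ ends with $s_n$, and $\gamma_p=q(\cdot|s_n,a_n)$ if $p$ ends with $a_n$.

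A function $g$ is *upper analytic* if $\{g\ge c\}$ is analytic for all real $c$. Let $r$ be a daily return on $A\times S$ which is upper analytic and bounded above, and put $r_n=\sum_{i\le n}r(s_i,a_i,s_{i+1})$. As in [11], $\rho_n(\pi,s)$ is the $2n$-fold iterated lower integral of $r_n$ with respect to the measures $\gamma_p$, starting at $s_1=s$. If $r\le0$, the total reward is $I(\pi)(s)=\lim_n\rho_n(\pi,s)$.

Now let $r=(r^1,r^2,\dots)$ be a sequence of nonpositive upper analytic daily returns. Then $I(\pi)(s)$, computed coordinatewise, belongs to $C=[-\infty,0]^{\mathbb N}$, which we order coordinatewise. For a probability measure $\alpha$ on $X$, let $\alpha q_s$ be the measure $\alpha(da)\,q(ds'|s,a)$ on $X\times S$. The optimal reward operator $T$ acts on sets $E\subseteq S\times C$ as follows: $(s,c)\in TE$ if there are a probability measure $\alpha$ carried by $A(s)$ and a Borel function $u:X\times S\to C$ such that

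$$(s',u(a,s'))\in E\quad \alpha q_s\text{-almost surely},\qquad c\le\int\{r(s,a,s')+u(a,s')\}\,d(\alpha q_s).$$

With the empty intersection read as $S\times C$, put

$$Q_\xi=T\Big(\bigcap_{\eta<\xi}Q_\eta\Big)\quad(\xi<\omega_1),\qquad Q=\bigcap_{\xi<\omega_1}Q_\xi .$$

We also consider payoffs $g:H\to[-\infty,\infty]$ which need not be sums of daily returns. Let $m$ be a function from positions to $[-\infty,\infty)$ which is bounded above. No measurability is assumed. Call $m$ a *lower submartingale* for $\pi$ if

$$m(p)\le\int_* m(px)\,\gamma_p(dx)\quad\text{for all positions }p,$$

and an *upper submartingale* if this holds with the upper integral $\int^*$. Say that $m$ *lies under* $g$ if $\liminf_n m(h|n)\le g(h)$ for all $h\in H$. Define

$$J_*(\pi,g)(s)=\sup\{m(s): m\text{ is a lower submartingale for }\pi\text{ lying under }g\},$$

and define $J^*(\pi,g)(s)$ in the same way from upper submartingales. Lemma 5.2 shows that $J_*$ extends the evaluations $\rho_n$ and $I$. It also shows that $J_*$ and $J^*$ both reduce to $\int g\,de_\pi(\cdot|s)$ when $\pi$ is measurable and $g$ is universally measurable. Throughout, an integral of the form $\infty-\infty$ is taken to be $-\infty$.

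The following example marks the limits of what can be proved about $J^*$.

**Example.** Let $S=\{-1\}\cup[0,1]\cup\{2\}$, $X=\mathbb N$ and $A=S\times X$. From $-1$ the system moves according to Lebesgue measure $\lambda$ on $[0,1]$, and from every other state it moves to $2$. Partition $[0,1]$ into sets $E_1,E_2,\dots$ of outer measure one, and let $\pi$ choose action $n$ on $E_n$. If $g=\phi(a_2)$ with $\phi$ bounded, then $J^*(\pi,g)(-1)=\sup\phi$. Taking $\phi(n)=-1/n$, we see that a measurable policy need not match $J^*$ exactly. Taking the indicators of $\{1\}$ and $\{2\}$, we see that a measurable policy need not come close to $J^*$ for two payoffs at once.

Our results are the following three theorems.

**Theorem 1.1.** Let $r^1,r^2,\dots$ be nonpositive upper analytic daily returns.

(a) $Q$ is analytic, $TQ=Q$, and $Q$ contains every set $E$ such that $E\subseteq TE$.

(b) $(s,c)\in Q$ if and only if $I(\pi)(s)\ge c$ for some policy $\pi$, measurable or not.

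(c) If $(s,c)\in Q$, there is a randomized Markov policy $\sigma$ with $I(\sigma)(s)\ge c$. If $c(\cdot):S\to C$ is universally measurable and has its graph in $Q$, there is a universally measurable policy $\sigma$ with $I(\sigma)(s)\ge c(s)$ for all $s$.

**Theorem 1.2.** Let $\pi$ be any policy, let $s\in S$, and let $g_0,g_1,\dots:H\to[-\infty,\infty]$ be upper analytic. There is a measurable policy $\sigma$ such that

$$\int g_k\,de_\sigma(\cdot|s)\ge J_*(\pi,g_k)(s)\quad\text{for every }k\ge1 .$$

Given $b<J^*(\pi,g_0)(s)$, one can require in addition that $\int g_0\,de_\sigma(\cdot|s)\ge b$. If $\pi$ is nonrandomized, $\sigma$ can be taken nonrandomized.

Let (D) be the assertion that for all $S,X,A,q$, every policy $\pi$ and every $s\in S$, there is a measurable policy $\sigma$ with $\int g\,de_\sigma(\cdot|s)\ge J_*(\pi,g)(s)$ for *all* upper analytic $g$.

**Theorem 1.3.** (D) is false under the continuum hypothesis, even if $g$ is restricted to total returns of bounded, nonpositive Borel daily returns. (D) is true after $\aleph_2$ random reals are added to a model of the continuum hypothesis. Hence, if ZFC is consistent, (D) is independent of ZFC.

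In particular, if ZFC is consistent, it does not prove Theorem 1.2 for $\aleph_1$ payoffs.

When all the $r^k$ are equal, $\sup\{c_1:(s,c)\in Q\}$ is the optimal reward function of [11]. Theorem 1.1 then adds that if any policy is optimal at $s$, so is a measurable one. Theorem 1.2 also covers the average reward criteria; see Corollary 5.3.

Blackwell, Freedman and Orkin [4] proved the adequacy of measurable policies in the positive model. The closest work after [11] is that of Maitra, Purves and Sudderth [10], which continues [9]. They showed that in a measurable gambling house the nonmeasurable strategies of Dubins and Savage do not raise the optimal probability of an analytic set, or the optimal expectation of a bounded Borel payoff. The part of Theorem 1.2 which concerns $g_0$ alone is the counterpart of their theorem in the present setting. Our contribution is the exact and simultaneous comparison for $g_1,g_2,\dots$. Yu extended the transfinite iteration of [11] to a class of problems with returns of both signs [18] and studied general criteria through strategic measures [19]. Both papers concern universally measurable policies.

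Several of our tools come from elsewhere. Operators on sets of promised payoffs go back at least to Abreu, Pearce and Stacchetti [1]; for dynamic programming with several criteria see [13] and [6]. The definitions of $J_*$ and $J^*$ are modelled on the game-theoretic expectations of Shafer and Vovk [15], and Lemma 4.1 adapts an argument in Vovk [17, Lemma 5]. Lemma 4.2 is taken from the usual proof of Choquet's capacitability theorem [7, 30.13]. The consistency of (D) is a sequential strengthening of Carlson's theorem [5] that, consistently, Lebesgue measure extends to any countable family of sets. The homogeneous tree used to prove it is in the spirit of Rubin and Shelah [14].

Section 2 collects auxiliary facts. Parts (a) and (c) of Theorem 1.1 are proved in section 3. Section 4 contains the passage from sure to almost sure success. In section 5 we prove Theorem 1.2 and finish the proof of Theorem 1.1. Theorem 1.3 is the subject of section 6.

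## 2. Preliminaries from measure theory and set theory

A *Borel space* is a nonempty Borel subset of a Polish space. Below, $Y$ and $Z$ are Borel spaces, $\mathcal P(Y)$ is the Borel space of probability measures on $Y$, and $\mu\in\mathcal P(Y)$. The space of finite sequences from $Y$ is $Y^{<\mathbb N}$, and $|p|$ is the length of $p$. Lower and upper integrals are defined by Borel minorants and majorants.

(2.1) Let $w:Y\to[-\infty,L]$, with $L$ real. There are Borel functions $w_*\le w\le w^*\le L$ such that $\int w_*\,d\mu=\int_*w\,d\mu$, $\int w^*\,d\mu=\int^*w\,d\mu$, and $\mu^*\{w\ge w^*-\delta\}=1$ for every $\delta>0$.

For $w^*$ take a Borel majorant which is least up to null sets. If the last assertion failed, $w^*$ could be lowered by $\delta$ on a set of positive measure.

(2.2) On functions into $[0,\infty]$, the upper integral is monotone, positively homogeneous and countably subadditive, and it commutes with increasing limits of sequences. On functions into $[-\infty,0]$, the lower integral commutes with decreasing limits of sequences.

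(2.3) If $g$ is $\mu$-measurable and bounded above, then $\int g\,d\mu$ is the supremum of the integrals of its upper semicontinuous minorants. It is also the infimum of the integrals of its bounded lower semicontinuous majorants.

(2.4) If $g$ is upper analytic, then $\{(y,c):c\le g(y)\}$ is analytic. Finite sums and decreasing limits of upper analytic functions bounded above are upper analytic. If $g$ is upper analytic on $Z\times Y$ and bounded above, then $(z,\mu)\mapsto\int g(z,y)\,\mu(dy)$ is upper analytic.

(2.5) An analytic subset of $Y\times Z$ has an analytically measurable selector on its projection to $Y$. Universal measurability is preserved by composition and by integration against universally measurable transition functions. A universally measurable function from $Y$ to $Z$ agrees $\mu$-almost everywhere with a Borel function.

Statement (2.3) is the Vitali–Carathéodory theorem. For (2.2), (2.4) and (2.5), see [3, Chapter 7 and Appendix A].

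(2.6) There is a Borel function $U:\mathbb N^{\mathbb N}\times Y\to Z$ such that, for every $\mu$ and every Borel $u:Y\to Z$, some $z$ satisfies $U(z,\cdot)=u$ $\mu$-almost everywhere. We call $z$ a *code* for $u$.

To see this, identify $Z$ with a Borel subset of $[0,1]$. Let $\phi_1,\phi_2,\dots$ list the rational-valued simple functions over a countable field generating the Borel sets of $Y$. Let $U(z,y)=\lim_j\phi_{z(j)}(y)$ if this limit exists and belongs to $Z$, and let $U(z,y)$ be a fixed point of $Z$ otherwise. The $\phi_i$ are dense in every $L^1(\mu)$, so codes exist.

(2.7) Let $(s_1,a_1,s_2,\dots)$ be a process with $s_1=s$ and $(s_n,a_n)\in A$ almost surely. Suppose that the conditional law of $s_{n+1}$ given $(s_1,\dots,a_n)$ is $q(\cdot|s_n,a_n)$. Then the law of the process is $e_\sigma(\cdot|s)$ for a measurable policy $\sigma$. If each $a_n$ is almost surely a Borel function of the preceding entries, $\sigma$ can be taken nonrandomized. There is also a randomized Markov policy which, from $s$, gives each triple $(s_n,a_n,s_{n+1})$ the same law as the process does.

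For $\sigma_n$ take a Borel version of the conditional law of $a_n$ given the preceding entries. It is feasible on a Borel set of probability one, and off that set we use a fixed analytically measurable selector for $A$. For the last assertion, condition on $s_n$ alone and use induction on $n$, as in [16].

The final fact is the theorem of Moschovakis [12, 7C.8] used in [11], stated here for complements.

(2.8) Let $\Psi$ be a monotone operator on the subsets of $Y$. Suppose that $\{(z,y):y\in\Psi(F_z)\}$ is analytic whenever $Z$ is Polish and $F\subseteq Z\times Y$ is analytic. Put $\Psi_\xi=\Psi(\bigcap_{\eta<\xi}\Psi_\eta)$ and $K=\bigcap_{\xi<\omega_1}\Psi_\xi$. Then $K$ is analytic and $\Psi K=K$.

## 3. The optimal reward operator on sets

We shall apply (2.8) in more than one state space, so we begin with a general formulation. A *system* $(Y,D,G,\kappa)$ consists of Borel spaces $Y$ and $D$, an analytic set $G\subseteq Y\times D$, and a Borel map $\kappa:Y\times D\to\mathcal P(Y)$. The elements of $G(y)$ are the *controls* available at $y$; there may be none. For $E\subseteq Y$, put

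$$\Psi E=\{y:\kappa(y,d)^*(E)=1\text{ for some }d\in G(y)\}.$$

Define $\Psi_\xi$ and $K$ as in (2.8).

**Lemma 3.1.** The sets $\Psi_\xi$, $\xi<\omega_1$, and $K$ are analytic. Moreover $\Psi K=K$, and $K$ contains every $E$ with $E\subseteq\Psi E$. There is a universally measurable $f:Y\to D$ such that $f(y)\in G(y)$ and $\kappa(y,f(y))(K)=1$ for all $y\in K$.

**Proof.** If $F\subseteq Z\times Y$ is analytic, then so is
$$\{(z,y,d):d\in G(y),\ \kappa(y,d)(F_z)=1\},$$
by (2.4). Projecting along $d$, we see that (2.8) applies, and by induction that each $\Psi_\xi$ is analytic. If $E\subseteq\Psi E$, induction gives $E\subseteq\Psi_\xi$ for all $\xi$. Finally, apply (2.5) to the analytic set $\{(y,d)\in G:\kappa(y,d)(K)=1\}$, whose projection is $K$, and let $f$ be constant off $K$. ∎

**Theorem 3.2.** Parts (a) and (c) of Theorem 1.1 hold.

**Proof.** Take $U:\mathbb N^{\mathbb N}\times(X\times S)\to C$ from (2.6). Let $Y=S\times C$ and $D=\mathcal P(X)\times\mathbb N^{\mathbb N}$. Declare $(\alpha,z)$ available at $(s,c)$ if

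$$\alpha(A(s))=1\quad\text{and}\quad c\le\int\{r(s,a,s')+U(z,a,s')\}\,d(\alpha q_s).\tag{3.1}$$

These are countably many analytic conditions, by (2.4). Let $\kappa((s,c),(\alpha,z))$ be the image of $\alpha q_s$ under $(a,s')\mapsto(s',U(z,a,s'))$.

By (2.6), $TE\subseteq\Psi E$ for every $E$, with equality when $E$ is analytic. Hence $Q_\xi=\Psi_\xi$ by induction, and $Q=K$. Part (a) now follows from Lemma 3.1.

For (c), let $c(\cdot):S\to C$ be universally measurable, and take $f$ from Lemma 3.1. Along each history define

$$c^1=c(s_1),\qquad(\alpha_n,z_n)=f(s_n,c^n),\qquad c^{n+1}=U(z_n,a_n,s_{n+1}).$$

Let $\sigma$ use $\alpha_n$ on day $n$ if $(s_n,c^n)\in Q$, and a fixed analytically measurable selector for $A$ otherwise. This is a universally measurable policy. Suppose play starts at a state $s$ with $(s,c(s))\in Q$. Then almost surely $(s_n,c^n)\in Q$ for all $n$. Repeated use of (3.1) gives

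$$c(s)\le \mathbb E\Big[\sum_{i\le n}r(s_i,a_i,s_{i+1})+c^{n+1}\Big]\le \mathbb E\sum_{i\le n}r(s_i,a_i,s_{i+1}).$$

Thus $I(\sigma)(s)\ge c(s)$, which proves the second assertion of (c). For the first, take $c(\cdot)$ constant and apply the last part of (2.7). ∎

## 4. Thick trees

A *tree* on a Borel space $Y$ is a nonempty set $R\subseteq Y^{<\mathbb N}$ closed under initial segments. Put $R_p=\{y:py\in R\}$. Let $[R]$ be the set of *branches*, that is, of infinite sequences whose finite initial segments all lie in $R$. Given measures $\gamma_p\in\mathcal P(Y)$ for $p\in R$, call $R$ *thick* if $\gamma_p^*(R_p)=1$ for every $p\in R$. Neither $R$ nor $p\mapsto\gamma_p$ is assumed measurable.

Fix a thick tree. For $w:R_p\to[0,\infty]$, let $L_pw$ be the upper $\gamma_p$-integral of $w$ extended by zero. Thickness gives $L_p1=1$. In what follows, a node counts as an extension of itself.

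Let $F\subseteq Y^{\mathbb N}$ and $p\in R$. A function $m$ from the nodes of $R$ extending $p$ into $[0,\infty]$ *covers $F$ from $p$* if

(i) $L_{p'}\,m(p'\cdot)\le m(p')$ at each such node $p'$, and

(ii) each member of $F\cap[R]$ which extends $p$ passes through such a node $p'$ with $m(p')\ge1$.

Put $v_p(F)=\inf\{m(p):m\text{ covers }F\text{ from }p\}$. Then $v_p$ is monotone, $0\le v_p\le1$, and $v_p(F)=0$ if no member of $F$ extends $p$.

**Lemma 4.1.** (a) If $[R]\subseteq F$, then $v_p(F)=1$.

(b) $v_p(F)=L_p\,v_{p\cdot}(F)$.

(c) If $F_n\uparrow F$, then $v_p(F_n)\uparrow v_p(F)$.

**Proof.** If $m$ satisfies (i) and $m(p')<1$, then $m(p'y)<1$ for some $y\in R_{p'}$. So if $m(p)<1$, there is a branch along which $m<1$ from $p$ on. This proves (a).

In (b), the inequality $\ge$ is clear if $v_p(F)=1$. Otherwise consider any $m$ which covers $F$ from $p$ and has $m(p)<1$. It covers $F$ from each $py\in R$, so $m(p)\ge L_pm(p\cdot)\ge L_pv_{p\cdot}(F)$. For the inequality $\le$, let $\delta>0$. For each $y\in R_p$ choose $m_y$ covering $F$ from $py$ with $m_y(py)\le v_{py}(F)+\delta$. Join these into one function $m$, and set $m(p)=L_pm(p\cdot)$. Then $m$ covers $F$ from $p$, and $m(p)\le L_pv_{p\cdot}(F)+\delta$.

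For (c), we first show that for any $N\subseteq Y^{\mathbb N}$,

$$\beta:=\sup\{v_{p'}(N):p'\in R\text{ extends }p\}\quad\text{is }0\text{ or }1.\tag{4.1}$$

Let $b>\beta$, and let $p'\in R$ extend $p$. Choose $m$ covering $N$ from $p'$ with $m(p')<b$. For each minimal extension $p''$ of $p'$ with $m(p'')\ge1$, choose $m_{p''}$ covering $N$ from $p''$ with $m_{p''}(p'')<b$. Let $m'=m_{p''}$ on the extensions of each such $p''$, and let $m'=bm$ on the other extensions of $p'$. Since $m_{p''}(p'')\le bm(p'')$, the function $m'$ covers $N$ from $p'$, and $m'(p')\le b^2$. Hence $\beta\le\beta^2$, which proves (4.1).

Now put $u(p')=\sup_nv_{p'}(F_n)$. By (b) and (2.2), $u$ satisfies (i). Fix $0<\theta<1$ and $\delta>0$. Let $N_n$ consist of the members of $F_n\cap[R]$ which extend $p$ and along which $u<\theta$ from $p$ on. Then $v_{p'}(N_n)\le\theta$ for every $p'$ extending $p$. Indeed, if $u(p')<\theta$ this follows from $N_n\subseteq F_n$, and otherwise no member of $N_n$ extends $p'$.

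By (4.1), there is $m_n$ covering $N_n$ from $p$ with $m_n(p)<\delta2^{-n}$. By (2.2), $u/\theta+\sum_nm_n$ covers $F$ from $p$. Thus $v_p(F)\le u(p)/\theta+\delta$, and (c) follows. ∎

Let $B\subseteq Y^{\mathbb N}$ be nonempty and analytic, and write $B=\varphi(\mathbb N^{\mathbb N})$ with $\varphi$ continuous. For $t\in\mathbb N^{<\mathbb N}$, put

$$B_t=\varphi\{\nu:\nu(i)\le t(i)\text{ for all }i\le|t|\}.$$

These sets are analytic, $B_\emptyset=B$, and $B_{tj}\uparrow B_t$ as $j\to\infty$.

**Lemma 4.2.** Let $h\in Y^{\mathbb N}$ and $\nu\in\mathbb N^{\mathbb N}$. If for every $k$ some member of $B_{\nu|k}$ extends $h|k$, then $h\in B$.

**Proof.** Choose $\nu_k$ such that $\nu_k(i)\le\nu(i)$ for $i\le k$ and $\varphi(\nu_k)$ extends $h|k$. The sequence $(\nu_k)$ is bounded in each coordinate, so a subsequence converges to some $\nu'$. Since $\varphi(\nu_k)\to h$, we have $h=\varphi(\nu')$. ∎

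Let $(Y,D,G,\kappa)$ be a system and let $y_0\in Y$. Write $\ell(p)$ for the last entry of $p\in Y^{<\mathbb N}$, with $\ell(\emptyset)=y_0$. A universally measurable map $\tau:Y^{<\mathbb N}\to D$ generates a process $y_1,y_2,\dots$ in which $y_{n+1}$ has conditional law $\kappa(y_n,\tau(y_1,\dots,y_n))$.

**Theorem 4.3.** Let $B\subseteq Y^{\mathbb N}$ be analytic. Suppose there are a tree $R$ with $[R]\subseteq B$ and controls $d_p\in G(\ell(p))$, $p\in R$, such that $R$ is thick for the measures $\gamma_p=\kappa(\ell(p),d_p)$. Then there is a universally measurable $\tau$ under which, almost surely, $\tau(y_1,\dots,y_n)\in G(y_n)$ for all $n\ge0$ and $(y_1,y_2,\dots)\in B$.

**Proof.** A thick tree has branches, so $B$ is nonempty and the sets $B_t$ are defined. We build a second system, in which the player aims at a set $B_t$, lengthens $t$ at every step, and carries a number $c$ measuring his prospects. When this number falls to zero, he starts afresh.

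Take $U:\mathbb N^{\mathbb N}\times Y\to[0,1]$ from (2.6), and put

$$Y'=Y^{<\mathbb N}\times\mathbb N^{<\mathbb N}\times[0,1],\qquad D'=D\times\mathbb N\times\mathbb N^{\mathbb N}.$$

Declare $(d,j,z)$ available at $(p,t,c)$ if $d\in G(\ell(p))$, some member of $B_t$ extends $p$, and

$$\int U(z,y)\,\kappa(\ell(p),d)(dy)\ge c-2^{-|p|}.\tag{4.2}$$

These conditions are analytic. To obtain the next state, draw $y$ from $\kappa(\ell(p),d)$ and move to

$$(py,\,tj,\,U(z,y))\ \text{ if }U(z,y)>0,\qquad(py,\,\emptyset,\,1)\ \text{ if }U(z,y)=0.\tag{4.3}$$

Call the second case a *restart*. Let $\Psi'$, $K'$ and $f'$ be given by Lemma 3.1 for this system.

We claim that the set
$$E=\{(p,t,c):p\in R,\ 0<c\le v_p(B_t)\}$$
satisfies $E\subseteq\Psi'E$. Note that $(p,\emptyset,1)\in E$ for every $p\in R$, by Lemma 4.1(a).

Let $(p,t,c)\in E$ and $\delta=2^{-|p|-1}$. Since $v_p(B_t)>0$, some member of $B_t$ extends $p$. By Lemma 4.1(c), there is $j$ with $v_p(B_{tj})\ge c-\delta$. Put $w(y)=v_{py}(B_{tj})$ on $R_p$ and $w=-\infty$ elsewhere. Take $w^*\le1$ from (2.1) for the measure $\gamma_p$. The Borel function $w^*$ is nonnegative on $R_p$, hence almost everywhere. So Lemma 4.1(b) gives
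$$\int w^*\,d\gamma_p\ge v_p(B_{tj})\ge c-\delta .$$
Let $z$ be a code for $u=(w^*-\delta)^+$. Then (4.2) holds with $d=d_p$, and $(d_p,j,z)$ is available. The set

$$\{y:\ w^*(y)\ge0,\ w(y)\ge w^*(y)-\delta,\ U(z,y)=u(y)\}$$

is contained in $R_p$ and has outer measure one. For each $y$ in it, the state (4.3) belongs to $E$. This proves the claim, and it follows that $(\emptyset,\emptyset,1)\in K'$.

Start the second system at $(\emptyset,\emptyset,1)$ and use the controls given by $f'$. By (4.3), its state $(p_n,t_n,c_n)$ at time $n$ is a universally measurable function of $p_n=(y_1,\dots,y_n)$. Let $\tau(p_n)$ be the $D$-coordinate of $f'(p_n,t_n,c_n)$. Almost surely the state stays in $K'$, so all the controls used are available. By (4.2) and (4.3),

$$\mathbb Ec_{n+1}\ge\mathbb Ec_n-2^{-n}+\mathbb P(\text{restart at time }n+1).$$

Since $c_0=1$ and $c_n\le1$, the expected number of restarts is at most $2$.

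So, almost surely, there is a last time $n_0\ge0$ with $t_{n_0}=\emptyset$. There is then $\nu\in\mathbb N^{\mathbb N}$ such that $t_{n_0+k}=\nu|k$ for all $k$. Because the controls are available, some member of $B_{\nu|k}$ extends $p_{n_0+k}$. Lemma 4.2 shows that $(y_1,y_2,\dots)\in B$. ∎

## 5. The attainable rewards

We first check that $J_*$ and $J^*$ agree with the established evaluations.

**Lemma 5.1.** Let $p\mapsto\gamma_p$ be a universally measurable map from $Y^{<\mathbb N}$ to $\mathcal P(Y)$. Let $\mu$ be the law it induces on $Y^{\mathbb N}$, and let $g$ be $\mu$-measurable. Consider the functions $m:Y^{<\mathbb N}\to[-\infty,\infty)$ which are bounded above and satisfy

$$m(p)\le\int^*m(py)\,\gamma_p(dy)\ \text{ for all }p,\qquad\liminf_nm(h|n)\le g(h)\ \text{ for all }h.$$

The supremum of $m(\emptyset)$ over these functions is $\int g\,d\mu$. It is unchanged if $m$ is required to be universally measurable.

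**Proof.** Let $\mu_p$ be the law of the sequence which begins with $p$ and continues according to the given measures. For Borel $f$ bounded above, put $\hat f(p)=\int f\,d\mu_p$. Then $\hat f$ is universally measurable and $\hat f(p)=\int\hat f(py)\,\gamma_p(dy)$. Since $\mu_{h|n}$ is carried by the sequences extending $h|n$, we have $\limsup_n\hat f(h|n)\le f(h)$ for upper semicontinuous $f$. Similarly, $\liminf_n\hat f(h|n)\ge f(h)$ for lower semicontinuous $f$.

If $b<\int g\,d\mu$, truncation and (2.3) give an upper semicontinuous $f\le g$, bounded above, with $\int f\,d\mu>b$. Then $m=\hat f$ is of the required kind, and $m(\emptyset)>b$.

Conversely, suppose that $m\le L$ is of the required kind and $m(\emptyset)>\int g\,d\mu$. By (2.3), there are a bounded lower semicontinuous $f\ge\min(g,L)$ and $\delta>0$ with $m(\emptyset)>\hat f(\emptyset)+\delta$. Whenever $m(p)>\hat f(p)+\delta$, the same inequality holds at some $py$. So it holds along some $h$, and
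$$\liminf_nm(h|n)\ge f(h)+\delta>\min(g(h),L),$$
a contradiction. ∎

From now on, $W$ denotes the disjoint union of $S$ and $X$. The positions form an analytic subset of $W^{<\mathbb N}$.

**Lemma 5.2.** (a) If $\pi$ is measurable and $g$ is universally measurable, then $J_*(\pi,g)(s)=J^*(\pi,g)(s)=\int g\,de_\pi(\cdot|s)$.

(b) For any $\pi$ and any upper analytic daily return $r$ bounded above, $J_*(\pi,r_n)(s)=\rho_n(\pi,s)$. If $r\le0$, then $J_*(\pi,\lim_nr_n)(s)=I(\pi)(s)$.

**Proof.** For (a), apply Lemma 5.1 with $Y=W$. Take $\gamma_\emptyset$ to be the point mass at $s$, and let $\gamma_p$ be a fixed measure at all other $p$ which are not positions.

For (b), let $m_n(p)$ be the iterated lower integral of $r_n$ over those of its arguments not specified by $p$. Then $m_n$ is a lower submartingale lying under $r_n$, and $m_n(s)=\rho_n(\pi,s)$.

Let $m$ be any lower submartingale lying under $r_n$. If $m(p)>-\infty$, then $m(px)\ge m(p)$ for some position $px$. Continuing in this way along a history, we get $m(p)\le r_n(p)$ whenever $|p|=2n+1$. Backward induction gives $m(s)\le m_n(s)$. This proves the first formula.

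If $r\le0$, the first formula gives $J_*(\pi,\lim r_n)(s)\le I(\pi)(s)$. Also, the $m_n$ decrease to a lower submartingale, by (2.2). It lies under every $r_n$, hence under $\lim r_n$, and its value at $s$ is $I(\pi)(s)$. ∎

For a position $p$ ending with a state $s_n$, let $\Gamma(p)$ be the set of probability measures carried by $A(s_n)$. For $p$ ending with an action $a_n$, let $\Gamma(p)=\{q(\cdot|s_n,a_n)\}$. If $p$ is not a position, let $\Gamma(p)$ be empty. The graph $\Gamma$ is an analytic subset of $W^{<\mathbb N}\times\mathcal P(W)$.

**Proof of Theorem 1.2.** If $\pi$ is nonrandomized, allow only point masses in $\Gamma(p)$ for $p$ ending with a state. The set $\Gamma$ remains analytic.

Each $J_*(\pi,g_k)(s)$ is a supremum over some sequence of lower submartingales, and we may list each payoff infinitely often. So it is enough to prove the following. Let $\varepsilon>0$, let $m_0$ be an upper submartingale lying under $g_0$, and let $m_k$ be a lower submartingale lying under $g_k$ for $k\ge1$. Then some measurable $\sigma$, nonrandomized if $\pi$ is, satisfies

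$$\int g_0\,de_\sigma(\cdot|s)\ge m_0(s)-\varepsilon,\qquad\int g_k\,de_\sigma(\cdot|s)\ge m_k(s)\quad(k\ge1).\tag{5.1}$$

The constant $-\infty$ is always an admissible choice of $m_k$. Subtracting a constant from both $m_k$ and $g_k$, we may assume $m_k\le0$. Then $m=(m_0,m_1,\dots)$ takes values in $C_0=[-\infty,0]^{\{0,1,\dots\}}$.

Take $U:\mathbb N^{\mathbb N}\times W\to C_0$ from (2.6). Define a system with

$$Y=W^{<\mathbb N}\times C_0,\qquad D=\mathcal P(W)\times\mathbb N^{\mathbb N},\qquad y_0=((s),m(s)).$$

The control $(\gamma,z)$ is available at $(p,c)$ if $\gamma\in\Gamma(p)$ and

$$\int U_0(z,x)\,\gamma(dx)\ge c_0-\varepsilon2^{-|p|},\qquad\int U_k(z,x)\,\gamma(dx)\ge c_k\quad(k\ge1).\tag{5.2}$$

The next state is $(px,U(z,x))$, where $x$ is drawn from $\gamma$.

Let $B$ be the set of sequences $((p_n,c^n))_{n\ge1}$ for which there is $h\in H$ such that

$$p_n=h|(n+1)\ \text{ for all }n,\qquad\liminf_nc^n_k\le g_k(h)\ \text{ for all }k.$$

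By (2.4), $B$ is analytic. Let $R$ be the tree of finite sequences $((p_1,c^1),\dots,(p_n,c^n))$ in which each $p_i$ is a position extending $p_{i-1}$ by one entry and $c^i\le m(p_i)$. Here $p_0=(s)$. Since $m_k$ lies under $g_k$, we have $[R]\subseteq B$.

Consider a node of $R$ with last entry $(p,c)$, where $(p,c)=y_0$ for the empty node. Let $\gamma_p$ be the measure determined by $\pi$ and $q$. Apply (2.1) with this measure to the functions $w_k(x)=m_k(px)$, and put

$$u_0=w_0^*-\varepsilon2^{-|p|},\qquad u_k=(w_k)_*\quad(k\ge1).$$

Let $z$ be a code for $u$. The submartingale inequalities and $c\le m(p)$ show that $(\gamma_p,z)$ is available. For $k\ge1$, the inequality $u_k\le w_k$ holds everywhere. For $k=0$, it holds on a set of outer measure one. Also, for almost every $x$, the sequence $px$ is a position and $U(z,x)=u(x)$. Hence the $x$ for which $(px,U(z,x))$ continues our node within $R$ form a set of outer measure one. So $R$ is thick for these controls.

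Take $\tau$ from Theorem 4.3, and generate the process $(p_n,c^n)$ by drawing the successive entries $x$. By recursion, $c^n$ and the control used at time $n$ are universally measurable functions of $p_n$. Almost surely, the $p_n$ are initial segments of a history $h$, and the conditional law of the next entry given $p_n$ lies in $\Gamma(p_n)$. By (2.7), the law of $h$ is $e_\sigma(\cdot|s)$ for a measurable policy $\sigma$, which is nonrandomized if $\pi$ is.

Let $k\ge1$, and suppose $m_k(s)>-\infty$, since otherwise there is nothing to prove. By (5.2), $(c^n_k)_{n\ge0}$ is a nonpositive submartingale in the ordinary sense, starting at $m_k(s)$. It converges almost surely. Its limit is at most $g_k(h)$, because the process lies in $B$. By Fatou's lemma,

$$\mathbb Eg_k(h)\ge\mathbb E\lim_nc^n_k\ge m_k(s).$$

For $k=0$, the same argument applies to the submartingale $c_0^n-\varepsilon2^{-n}$. This proves (5.1). ∎

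**Proof of Theorem 1.1.** Let $V$ be the set of $(s,c)$ such that $I(\pi)(s)\ge c$ for some policy $\pi$. In view of Theorem 3.2, it remains only to show that $V\subseteq TV$.

Let $(s,c)\in V$. The total returns are upper analytic by (2.4). So Theorem 1.2 and Lemma 5.2(b) give a measurable $\sigma$ with $I(\sigma)(s)\ge c$. Put $\alpha=\sigma_1(s)$. For $a\in A(s)$, let $\sigma^{s,a}$ be the continuation of $\sigma$ after $(s,a)$, and put $u(a,s')=I(\sigma^{s,a})(s')$. Then $u$ is universally measurable, $(s',u(a,s'))\in V$, and

$$I(\sigma)(s)=\int\{r(s,a,s')+u(a,s')\}\,d(\alpha q_s).$$

Replacing $u$ by a Borel version shows that $(s,c)\in TV$. ∎

**Corollary 5.3.** Let the daily return $r$ be upper analytic and bounded above. For every policy $\pi$ and state $s$, there is a randomized Markov policy $\sigma$ such that $\rho_n(\sigma,s)\ge\rho_n(\pi,s)$ for all $n$.

**Proof.** Apply Theorem 1.2 with $g_n=r_n$, then Lemma 5.2(b) and the last part of (2.7). ∎

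Thus $\sigma$ is at least as good as $\pi$ at $s$ under every criterion which is nondecreasing in the sequence $(\rho_n)$. The lower and upper average rewards and the overtaking criterion are examples.

## 6. The case of uncountably many payoffs

We begin with a consequence of (D).

**Theorem 6.1.** Suppose that (D) holds for total returns of bounded, nonpositive Borel daily returns. Then, for any sets $E_1,E_2,\dots\subseteq[0,1]$, Lebesgue measure has a countably additive extension to a $\sigma$-field containing them.

**Proof.** Use the states and the law of motion of the Example, with $X=\{0,1\}^{\mathbb N}$ and $A=S\times X$. Let $\pi$ choose $f(s)=(1_{E_n}(s))_n$ at $s\in[0,1]$. Take $\sigma$ from (D) for the initial state $-1$, and let $\mu$ be the law of $(s_2,a_2)$ under $\sigma$. Its first marginal is $\lambda$.

If a Borel set $N\subseteq[0,1]\times X$ misses the graph of $f$, then the return $-1_N(s,a)$ gives $I(\pi)(-1)=0$. So $\mu(N)=0$, and the graph has outer measure one. Consequently the formula
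$$\bar\lambda\{s:(s,f(s))\in N\}=\mu(N),\qquad N\text{ Borel},$$
defines a countably additive measure. It extends $\lambda$ and measures each $E_n$. ∎

Banach and Kuratowski [2] showed that the conclusion of Theorem 6.1 is false under the continuum hypothesis; see also [5]. This proves the first assertion of Theorem 1.3.

For the second assertion, let $\Omega=[0,1]^{\mathbb N}$ with product Lebesgue measure $P$. A tree on $\Omega$ will be called thick if it is thick when every node is given the measure $P$. Consider the following principle.

$(*)$ For every function $f:[0,1]^{<\mathbb N}\to[0,1]$, there are a thick tree $R$ on $\Omega$ and Borel functions $F_n:\Omega^n\to[0,1]$, $n\ge0$, such that

$$F_n(\zeta_1,\dots,\zeta_n)=f(\zeta_1(1),\dots,\zeta_n(1))\quad\text{for all }(\zeta_1,\dots,\zeta_n)\in R.$$

**Lemma 6.2.** $(*)$ implies (D).

**Proof.** Fix $\pi$ and $s$, and define $\gamma_p$ arbitrarily when $p$ is not a position. Choose a Borel map $\Lambda:\mathcal P(W)\times[0,1]\to W$ such that $\Lambda(\gamma,\cdot)$ carries $\lambda$ to $\gamma$. For $\mathbf t\in[0,1]^{<\mathbb N}$ define recursively

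$$p(\emptyset)=(s),\qquad f(\mathbf t)=\gamma_{p(\mathbf t)},\qquad p(\mathbf tt)=p(\mathbf t)\,\Lambda(f(\mathbf t),t).$$

Since $\mathcal P(W)$ is Borel isomorphic to $[0,1]$, we can apply $(*)$ to $f$ and obtain $R$ and Borel maps $F_n:\Omega^n\to\mathcal P(W)$. Define a Borel map $\bar p$ on $\Omega^{<\mathbb N}$ by

$$\bar p(\emptyset)=(s),\qquad\bar p(\boldsymbol\zeta\zeta)=\bar p(\boldsymbol\zeta)\,\Lambda(F_n(\boldsymbol\zeta),\zeta(1))\quad(\boldsymbol\zeta\in\Omega^n).$$

Let $\bar h:\Omega^{\mathbb N}\to W^{\mathbb N}$ be the corresponding map on infinite sequences. By induction, $F_n(\boldsymbol\zeta)=\gamma_{\bar p(\boldsymbol\zeta)}$ for $\boldsymbol\zeta\in R\cap\Omega^n$. Delete from $R$ the nodes at which $\bar p$ is not a position. Each remaining node loses only a null set of successors, so $R$ stays thick.

By Fubini's theorem and induction, every Borel set containing $R\cap\Omega^n$ has measure one. The set
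$$\{\boldsymbol\zeta\in\Omega^n:F_n(\boldsymbol\zeta)\in\Gamma(\bar p(\boldsymbol\zeta))\}$$
is analytic and contains $R\cap\Omega^n$, so it too has measure one. Under $P^{\mathbb N}$, the conditional law of the next entry of $\bar h$ given the first $n$ coordinates $\boldsymbol\zeta$ is $F_n(\boldsymbol\zeta)$. Hence, by (2.7), the law of $\bar h$ is $e_\sigma(\cdot|s)$ for a measurable policy $\sigma$.

Now let $g$ be any upper analytic payoff, and let $m$ be a lower submartingale for $\pi$ lying under $g$. Put $M=m\circ\bar p$ on $R$ and $M=-\infty$ off $R$. Along every infinite sequence, $\liminf M\le g\circ\bar h$.

Fix $\boldsymbol\zeta\in R$, and write $p=\bar p(\boldsymbol\zeta)$ and $w(x)=m(px)$. Take $w_*$ from (2.1) for $\gamma_p$. Any Borel majorant of $M(\boldsymbol\zeta\,\cdot)$ dominates the Borel function $\zeta\mapsto w_*(\Lambda(\gamma_p,\zeta(1)))$ on $R_{\boldsymbol\zeta}$, and hence almost everywhere. Therefore

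$$\int^*M(\boldsymbol\zeta\zeta)\,P(d\zeta)\ge\int w_*\,d\gamma_p\ge M(\boldsymbol\zeta).$$

Lemma 5.1 now gives
$$m(s)=M(\emptyset)\le\int g\circ\bar h\,dP^{\mathbb N}=\int g\,de_\sigma(\cdot|s).$$
The policy $\sigma$ was chosen before $g$ and $m$, so (D) holds. ∎

Let $\mathbf V$ be a model of ZFC and the continuum hypothesis. Force with the measure algebra of $[0,1]^{\omega_2}$, and let $\chi:\omega_2\to[0,1]$ be the generic function. We use two standard properties of this forcing [8].

(6.1) For each name for a point of $[0,1]$, there are in $\mathbf V$ a countable $J\subseteq\omega_2$ and a Borel function $\phi$ on $[0,1]^J$ such that the name is forced to equal $\phi(\chi|J)$. In particular, each Borel set in $\mathbf V[\chi]$ has a code in some such $\mathbf V[\chi|J]$.

(6.2) If $J,J'\in\mathbf V$ are disjoint countable subsets of $\omega_2$, then $\chi|J'$ belongs to no null Borel set coded in $\mathbf V[\chi|J]$.

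**Lemma 6.3.** $(*)$ holds in $\mathbf V[\chi]$.

**Proof.** Let $\dot f$ be a name forced to denote a function from $[0,1]^{<\mathbb N}$ to $[0,1]$. We work first in $\mathbf V$. A *block* is an injection $e:\mathbb N\to\omega_2$, and $\min e$ is its least value.

Fix a large regular cardinal $\theta$. By the continuum hypothesis, there is an increasing chain $M_0\in M_1\in\cdots$ of elementary submodels of $H(\theta)$, each of size $\aleph_1$ and closed under countable sequences, such that $M_0$ contains $\dot f$, the measure algebra and all countable ordinals. Then $\delta_n=M_n\cap\omega_2$ is an ordinal less than $\omega_2$, and $\delta_n\in M_{n+1}$. Put $\delta_{-1}=0$.

The name for $\dot f(\chi(\delta_0),\dots,\chi(\delta_{n-1}))$ can be taken in $M_n$. By elementarity, (6.1) holds for it with a countable set $J_n\in M_n$, so that $J_n\subseteq\delta_n$. For $n\ge0$, choose a block $e_n$ with $e_n(1)=\delta_{n-1}$ whose range lies in $[\delta_{n-1},\delta_n)$ and contains the part of $\bigcup_iJ_i$ in that interval. Then $e_n\in M_n$, and there are Borel functions $\phi_n:\Omega^{n+1}\to[0,1]$ such that it is forced that

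$$\dot f\big(\chi(e_1(1)),\dots,\chi(e_n(1))\big)=\phi_n(\chi\circ e_0,\chi\circ e_1,\dots,\chi\circ e_n).\tag{6.3}$$

The whole sequence $(\phi_n)$ is coded by one real, and this real belongs to $M_0$.

Keep $e_0$ fixed. Let $Z^0$ be the tree of finite sequences of blocks $(e_1',\dots,e_n')$ each of whose initial segments satisfies (6.3) in place of $(e_1,e_2,\dots)$. Then $Z^0\in M_0$, and $b_n=(e_1,\dots,e_n)$ belongs to $Z^0\cap M_n$ for all $n\ge0$. Define

$$Z^{\xi+1}=\{b\in Z^\xi:\text{for each }\beta<\omega_2\text{ there is }e\text{ with }\min e\ge\beta\text{ and }be\in Z^\xi\},$$

and take intersections at limit ordinals. Let $Z^\infty$ be the eventual value. A node in $Z^\xi\setminus Z^{\xi+1}$ is said to have rank $\xi$.

Suppose that $b_n$ has rank $\xi$. There is a least $\beta<\omega_2$ such that $b_ne\notin Z^\xi$ whenever $\min e\ge\beta$. This ordinal is definable from $Z^0$ and $b_n$, so it belongs to $M_n$. Thus $\beta<\delta_n=\min e_{n+1}$, and $b_{n+1}$ has rank less than $\xi$. Ranks cannot decrease forever, so $b_0=\emptyset$ lies in $Z^\infty$. Let $Z$ be the tree of nodes all of whose initial segments lie in $Z^\infty$. Each $b\in Z$ has successors $be\in Z$ with $\min e$ arbitrarily large below $\omega_2$.

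Now pass to $\mathbf V[\chi]$, and put

$$R=\{(\chi\circ e_1',\dots,\chi\circ e_n'):(e_1',\dots,e_n')\in Z\},\qquad F_n=\phi_n(\chi\circ e_0,\,\cdot\,).$$

The identity in $(*)$ holds by the definition of $Z^0$.

To see that $R$ is thick, fix $b\in Z$ and a Borel set $N\subseteq\Omega$ with $P(N)>0$. By (6.1), $N$ is coded in $\mathbf V[\chi|J]$ for some countable $J\in\mathbf V$. In $\mathbf V$, choose blocks $d_1,d_2,\dots$ with $bd_i\in Z$ whose ranges are disjoint from one another and from $J$. By (6.2), the sequence $(\chi\circ d_i)_i$ avoids the null set $(\Omega\setminus N)^{\mathbb N}$. So $N$ meets the set of successors of the node of $R$ corresponding to $b$. That set therefore has outer measure one. ∎

Lemmas 6.2 and 6.3 complete the proof of Theorem 1.3.

## References

1. D. Abreu, D. Pearce & E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, Econometrica 58 (1990), 1041–1063.

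2. S. Banach & K. Kuratowski, Sur une généralisation du problème de la mesure, Fund. Math. 14 (1929), 127–131.

3. D.P. Bertsekas & S.E. Shreve, Stochastic Optimal Control: The Discrete Time Case, Academic Press, New York (1978).

4. D. Blackwell, D. Freedman & M. Orkin, The optimal reward operator in dynamic programming, Ann. Probab. 2 (1974), 926–941.

5. T.J. Carlson, Extending Lebesgue measure by infinitely many sets, Pacific J. Math. 115 (1984), 33–45.

6. Z. Feinstein, G. Kováčová, A. Neufeld & B. Rudloff, Multi-objective Markov decision process: set-valued Bellman's principle and fixed point perspective, arXiv:2611.12663 (2026).

7. A.S. Kechris, Classical Descriptive Set Theory, Springer-Verlag, New York (1995).

8. K. Kunen, Random and Cohen reals, in Handbook of Set-Theoretic Topology, North-Holland, Amsterdam (1984), 887–911.

9. A. Maitra, R. Purves & W. Sudderth, A Borel measurable version of König's lemma for random paths, Ann. Probab. 19 (1991), 423–451.

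10. A. Maitra, R. Purves & W. Sudderth, A capacitability theorem in measurable gambling theory, Trans. Amer. Math. Soc. 333 (1992), 221–249.

11. A. Maitra & W. Sudderth, The optimal reward operator in negative dynamic programming, Math. Oper. Res. 17 (1992), 921–931; Technical Report 555, University of Minnesota (1990).

12. Y.N. Moschovakis, Descriptive Set Theory, North-Holland, Amsterdam (1980).

13. A.B. Piunovskiy & X. Mao, Constrained Markovian decision processes: the dynamic programming approach, Oper. Res. Lett. 27 (2000), 119–126.

14. M. Rubin & S. Shelah, Combinatorial problems on trees: partitions, Δ-systems and large free subtrees, Ann. Pure Appl. Logic 33 (1987), 43–81.

15. G. Shafer & V. Vovk, Probability and Finance: It's Only a Game!, Wiley, New York (2001).

16. R.E. Strauch, Negative dynamic programming, Ann. Math. Statist. 37 (1966), 871–890.

17. V. Vovk, Prequential probability: game-theoretic = measure theoretic, arXiv:0905.1673 (2009).

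18. H. Yu, On convergence of value iteration for a class of total cost Markov decision processes, arXiv:1411.1459 (2014).

19. H. Yu, On strategic measures and optimality properties in discrete-time stochastic control with universally measurable policies, arXiv:2206.06492 (2022).
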